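\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,esint,enumitem}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\eps}{\varepsilon}
\newcommand{\1}{\mathbf 1}
\newcommand{\CC}{\mathcal C}
\newcommand{\DD}{\mathcal D}
\newcommand{\GG}{\mathcal G}
\newcommand{\HH}{\mathcal H}
\newcommand{\QQ}{\mathcal Q}
\newcommand{\VV}{\mathcal V}
\newcommand{\dd}{\mathfrak d}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\capa}{\operatorname{Cap}}
\newcommand{\tr}{\operatorname{tr}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\begin{document}

\title{\textsc{The Effective Hamiltonian of High-Dimensional Continuum Percolation near Criticality}}
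\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{quote}{\small Abstract: We consider the Hamilton--Jacobi--Bellman equation with quadratic Hamiltonian on the infinite cluster of the Poisson Boolean model. The diffusion matrix is comparable to the $\beta$-th power of the distance to the boundary, with $0\le\beta<6$. In all sufficiently high dimensions $d$, and at a small distance $\eps$ above the critical intensity, we determine the effective Hamiltonian up to constant factors, uniformly in $\eps$ and in the slope $p$. By effective Hamiltonian we mean either the critical value of the stationary cell inequality or the upper growth rate of the solution with linear data; the bounds hold for both. With $m=(d-2+\beta)/2$, the order is $\eps^{m+1}|p|^2$ for $|p|\le\eps^{1/2}$, then $(\eps^{1/2}|p|)^{m+2}$ up to $|p|=\eps^{-1/2}$, and $\eps|p|^2$ beyond. Thus, near the threshold, the necks between nearly tangent balls turn a quadratic Hamiltonian into one of degree $(d+2+\beta)/2$.}
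\end{quote}

\tableofcontents

\section{Introduction}

\subsection{Background}

Bazaes, Mielke and Mukherjee \cite{BMM1} constructed a diffusion on the infinite cluster of continuum percolation whose matrix $a$ vanishes like the distance to the boundary, and used it to solve Hamilton--Jacobi--Bellman equations there. In \cite{BMM2} they proved that, for superquadratic Hamiltonians, these equations homogenize. Both papers stress that the effective theory remembers the geometry of the cluster and the degeneracy of $a$. The effective Hamiltonian is given by a variational formula, however, and neither dependence can be read off from it.

The natural place to look for this dependence is the percolation threshold. Just above it, every long path must pass between nearly tangent balls, and $a$ is small in exactly these necks. We show that in high dimensions the resulting effect can be computed. It changes the size of the effective Hamiltonian and also its degree of growth.

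\subsection{Outline of the results}

On the infinite cluster $\CC_\infty$ of the Boolean model of intensity $\zeta$ we study
\begin{equation}\label{HJB}
\partial_tu=\operatorname{div}(a\nabla u)+\langle\nabla u,a\nabla u\rangle,\qquad u(0,x)=p\cdot x,
\end{equation}
where $a$ is comparable to $\min\{1,\operatorname{dist}(\cdot,\partial\CC_\infty)\}^\beta$. The case $\beta=1$ contains the model diffusion of \cite[Section 3.3]{BMM1}, and $\beta=0$ contains reflecting Brownian motion. Put $\overline H_\zeta(p)=\limsup_{t\to\infty}u(t,x)/t$, and let $\zeta_c$ be the critical intensity.

\begin{theorem}[Critical behavior of the effective Hamiltonian]\label{thm:intro}
Let $d$ be sufficiently large and $0\le\beta<6$. If $\eps=\zeta-\zeta_c>0$ is small, then
\[
\overline H_\zeta(p)\asymp\big(\eps^{1/2}|p|\big)^{(d+2+\beta)/2}\qquad\text{for }\ \eps^{1/2}\le|p|\le\eps^{-1/2},
\]
with constants independent of $\eps$ and $p$. See Theorem \ref{thm:main}, which covers all $p\ne0$.
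\end{theorem}

Every fixed $p\neq0$ lies in this range once $\eps$ is small. For smaller slopes the effective Hamiltonian is quadratic. From that regime we obtain, under the same assumptions, that the effective conductivity has order $\eps^{(d+2+\beta)/2}$; see Corollary \ref{cor:cond}.

\subsection{Continuum percolation and assumptions}

\subsubsection{The model}
Let $\omega$ be a Poisson process of intensity $\zeta$ on $\R^d$. Write $B(x,r)$ for the open ball, and set
\[
B_x=B(x,\tfrac12),\qquad \CC=\bigcup_{x\in\omega}B_x,\qquad \dd(z)=\min\{1,\operatorname{dist}(z,\R^d\setminus\CC)\}.
\]
For $\zeta>\zeta_c$ the set $\CC$ has a unique unbounded component $\CC_\infty$. A jointly measurable field $f$ is \emph{stationary} if $f(x,\omega)=f(0,\omega-x)$. We assume:
\begin{enumerate}[label=\textbf{(A)}]
\item The field $a$ is stationary and symmetric. For some $\kappa\ge1$ and $\beta\in[0,6)$,
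\[
\kappa^{-1}\dd^\beta|v|^2\le\|v\|_a^2:=\langle v,av\rangle\le\kappa\,\dd^\beta|v|^2\qquad\text{on }\CC_\infty,\ \text{for all }v\in\R^d.
\]
\end{enumerate}
Throughout,
\[
\eps=\zeta-\zeta_c,\qquad m=\frac{d-2+\beta}2 .
\]
The constants $c,C$, and those implicit in $\asymp$, depend only on $d,\beta,\kappa$ and on constants fixed earlier.

\subsubsection{Known mean-field estimates}
Join points at distance less than $1$. Let $\tau_z(x)$ be the probability that $0$ and $x$ are connected when both are added to a Poisson process of intensity $z$, and put $G_z=\delta_0+z\tau_z\,dx$. There is $d_0$, which we take to be at least $21$, such that the following hold for $d\ge d_0$.
\begin{enumerate}[label=\textbf{(M\arabic*)}]
\item \cite[Theorem 1.3]{HHLM} For $z<\zeta_c$ one has $c(\zeta_c-z)^{-1}\le\int\tau_z\le\frac54(\zeta_c-z)^{-1}$.
\item \cite{HHLM}, \cite[(1.14) and Lemma 1.7]{DL} For $z\in[\zeta_c/2,\zeta_c)$ one has $\hat G_z=(1-\hat J_z)^{-1}$, where $J_z$ is even, $\int(1+|x|^2)|J_z|\le C$, and $\hat J_z(0)-\hat J_z(k)\ge c(|k|^2\wedge1)$.
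\item \cite[Theorems 1.11 and 1.12]{CD} At intensity $\zeta_c$, the cluster of an added point has at least $n$ points with probability at most $Cn^{-1/2}$. At intensity $\zeta_c+\eps$, with $\eps$ small, it is infinite with probability at most $C\eps$.
\end{enumerate}
By (M3), $\P(0\in\CC_\infty)\le C\eps$. By (M1) and (M2),
\begin{equation}\label{IR}
0<\hat G_z(k)\le\frac C{\zeta_c-z+|k|^2\wedge1},\qquad \int|x|^2\,G_z(dx)\le\frac C{(\zeta_c-z)^2}.
\end{equation}
For the second bound, note that $\hat G_z(0)-\hat G_z(k)\le C\hat G_z(0)^2|k|^2$ and let $k\to0$.

We also use the Mecke formula, the Harris--FKG and BK inequalities, and the Margulis--Russo formula
\begin{equation}\label{russo}
\partial_z\tau_z(x)=\int\P(y\text{ is pivotal for }0\leftrightarrow x)\,dy\le\tau_z*\tau_z(x),\qquad z<\zeta_c;
\end{equation}
see \cite{LP} and \cite[Section 2.3]{HHLM}.

\section{Main results}

\subsection{The effective Hamiltonian}

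Let $P_t$ be the symmetric Markov semigroup of the form $\mathcal E(g)=\int_{\CC_\infty}\|\nabla g\|_a^2$, with domain all $g\in L^2\cap H^1_{\rm loc}(\CC_\infty)$ of finite energy. When the diffusion generated by $\operatorname{div}(a\nabla)$ does not reach the boundary, as in \cite{BMM1}, this is its transition semigroup. With $e_p(x)=e^{p\cdot x}$, the Hopf--Cole solution of \eqref{HJB} is $\log P_te_p$, so
\[
\overline H_\zeta(p)=\limsup_{t\to\infty}\frac1t\log P_te_p(x).
\]
Since $a$ is locally uniformly elliptic, Moser's interior Harnack inequality shows that this value does not depend on $x\in\CC_\infty$. It also shows that $P_te_p(x)$ may be replaced by $\int_QP_te_p$ for any ball $Q\Subset\CC_\infty$. By ergodicity the value is deterministic.

There is a second natural definition, an inf-sup formula of the kind used in \cite{KRV,BMM2}. A \emph{test function} is a bounded, locally Lipschitz function on $\CC$ with bounded gradient and bounded support. It need not vanish on $\partial\CC$. A function $u\in H^1_{\rm loc}(\CC_\infty)$ has \emph{slope} $p$ if $u(x)-p\cdot x$ is stationary. It is a \emph{$\lambda$-subsolution} if it has finite energy on bounded sets and, for every test function $g$,
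\begin{equation}\label{sub}
\int_{\CC_\infty}\|\nabla u\|_a^2\,g^2\le\int_{\CC_\infty}\langle\nabla u,a\nabla(g^2)\rangle+\lambda\int_{\CC_\infty}g^2 .
\end{equation}
This is the weak form of $\operatorname{div}(a\nabla u)+\|\nabla u\|_a^2\le\lambda$. Let $\underline H_\zeta(p)$ be the infimum of the $\lambda>0$ for which a $\lambda$-subsolution of slope $p$ exists. Finally, put
\[
\Phi_\eps(r)=\begin{cases}\eps^{m+1}r^2,&0\le r\le\eps^{1/2},\\ (\eps^{1/2}r)^{m+2},&\eps^{1/2}\le r\le\eps^{-1/2},\\ \eps r^2,&r\ge\eps^{-1/2}.\end{cases}
\]

\begin{theorem}\label{thm:main}
Let $d\ge d_0$ and assume {\rm(A)}. There are $c,C,\eps_0>0$, depending only on $d,\beta,\kappa$, such that for $0<\eps\le\eps_0$ and every $p\ne0$,
\[
c\,\Phi_\eps(|p|)\le\underline H_\zeta(p)\le\overline H_\zeta(p)\le C\,\Phi_\eps(|p|).
\]
\end{theorem}

\begin{remark}
The dimension $d_0$ comes from the lace expansion and is not explicit. We neither prove nor use that the $\limsup$ defining $\overline H_\zeta$ is a limit, or that $\underline H_\zeta=\overline H_\zeta$. The homogenization theorem of \cite{BMM2} does not include the quadratic case. The condition $\beta<6$ is used only in \eqref{phibeta}. It says that the mean length of a neck in the metric $a^{-1}$ is finite.
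\end{remark}

\subsection{The effective conductivity}

Let $\sigma_\zeta(p)$ be the infimum of $\E[\1_{\{0\in\CC_\infty\}}\|\nabla u(0)\|_a^2]$ over all $u$ of slope $p$.

\begin{cor}\label{cor:cond}
Under the assumptions of Theorem \ref{thm:main}, $\sigma_\zeta(p)\asymp\eps^{(d+2+\beta)/2}|p|^2$.
\end{cor}

\subsection{Related literature and ideas of proof}

For homogenization of viscous Hamilton--Jacobi equations on $\R^d$ see \cite{KRV,AT}. In the quadratic case it amounts to a quenched large deviation principle, and such principles are known on discrete percolation clusters \cite{Mou,BMO}. Takeuchi \cite{Tak} proved an invariance principle for reflecting diffusions on continuum clusters without narrow bottlenecks. These works, like \cite{BMM1,BMM2}, concern a fixed medium.

Halperin, Feng and Sen \cite{HFS} predicted that necks make the transport exponents of continuum percolation differ from those of lattices, building on Kogut and Straley \cite{KS}. If a neck of overlap $s$ has conductance $s^m$, the predicted conductivity exponent is $\max\{t_0,(d-2)\nu+m\}$, where $t_0$ is the lattice value and $\nu$ the correlation length exponent \cite{MGM}. With the mean-field values $t_0=3$, $\nu=\frac12$, $d=6$ this is $\max\{3,2+m\}$, in agreement with Corollary \ref{cor:cond}.

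The closest rigorous work concerns Bernoulli percolation on $\Z^d$ in high dimensions. Kozma and Nachmias \cite{KN} treated the random walk at criticality. Gu, Hutchcroft and Li \cite{GHL} study the diffusivity and metric exponents slightly above criticality, and \cite{OA} determines the supercritical correlation length. The diffusivity and the metric correspond to the two outer regimes of $\Phi_\eps$. At a fixed slope, those two regimes only place $\overline H_\zeta(p)$ between $\eps^{m+1}$ and $\eps$. The main content of Theorem \ref{thm:main} is the middle regime.

Here is the picture behind it. Cutting all necks of overlap less than $s\gg\eps$ leaves pieces with up to $s^{-2}$ balls and graph diameter about $s^{-1}$. A cut neck has conductance at most $s^m$, so the diffusion needs time $s^{-m-2}$ to cross a large piece. Travelling a distance $L$ takes $L\eps^{-1/2}$ balls, hence $sL\eps^{-1/2}$ pieces. Under killing at rate $\lambda=s^{m+2}$ each piece costs a constant factor. So $\lambda$ corresponds to the slope $s\eps^{-1/2}$.

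The upper bound (Section \ref{sec:upper}) uses the exponential weights of Davies \cite{Dav}. The weight must satisfy a form inequality everywhere, including in arbitrarily atypical regions. We take it to be the logarithm of a connection probability in an auxiliary percolation on the necks. A pivotality argument in the spirit of \cite{AB} then gives the inequality for every configuration.

For the lower bound, Section \ref{sec:network} shows that large subcritical clusters, joined by sprinkled points, form a network that expands in every direction. Section \ref{sec:lower} bounds the increments of a subsolution along this network by capacities. Joining large clusters by sprinkling goes back to \cite{AKS}; see also \cite{HN,BBN}. We also use tree-graph bounds \cite{AN}, dependent random choice \cite{FS}, a count of degenerate closed walks similar to that of \cite{Jan}, and disjoint crossings as in \cite{GK}.

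Let $\gamma=\Phi_\eps^{-1}$. Thus $\gamma(\lambda)$ equals $\lambda^{1/2}\eps^{-(m+1)/2}$, $\lambda^{1/(m+2)}\eps^{-1/2}$ and $\lambda^{1/2}\eps^{-1/2}$ on $(0,\eps^{m+2}]$, $[\eps^{m+2},1]$ and $[1,\infty)$ respectively. Since $\Phi_\eps(2r)\le2^{m+2}\Phi_\eps(r)$, Theorem \ref{thm:main} follows from three statements, to be proved for all $\lambda>0$:
\begin{align}
&|p|\le c\gamma(\lambda)\ \Longrightarrow\ \overline H_\zeta(p)\le\lambda;\label{goal1}\\
&\overline H_\zeta(p)<\lambda\ \Longrightarrow\ \text{there is a $\lambda$-subsolution of slope }p;\label{goal2}\\
&\text{there is a $\lambda$-subsolution of slope }p\ \Longrightarrow\ |p|\le C\gamma(\lambda).\label{goal3}
\end{align}

\section{Subcritical clusters and necks}

\subsection{Cluster estimates}

Let $s_0$ be a small constant and $0\le s\le s_0$. The \emph{$s$-graph} of a point set joins points at distance less than $1-s$. Its components are the \emph{$s$-clusters}, and $A(x)$ is the one containing $x$. The \emph{overlap} of a pair $e=\{x,y\}$ is $s_e=1-|x-y|$.

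The \emph{geodesic} $\Gamma(x,y)$ is the path with fewest edges, ties being broken by Euclidean length, and $\ell(\Gamma)$ is its number of edges. Non-consecutive vertices of a geodesic are at distance at least $\frac12$, so it has at most $C$ vertices in any unit ball. For the same reason a unit ball meets at most $C$ clusters. Put
\[
A^+=\bigcup_{x\in A}B(x,1-s),\qquad\mu_A(y)=\#(A\cap B(y,2)),\qquad j(x)=\mu_{A(x)}(x).
\]

Up to scaling, the $s$-graph at intensity $z$ is the $0$-graph at intensity $z(1-s)^d$. Suppose that
\begin{equation}\label{gap}
\zeta_c-z(1-s)^d\asymp s .
\end{equation}
This holds for $z=\zeta$ when $C_0\eps\le s\le s_0$, with a suitable constant $C_0$. The two-point measure $G$ of the $s$-graph then has mass of order $1/s$ and satisfies \eqref{IR} with $s$ in place of $\zeta_c-z$.

Let $\nu$ be the intensity measure of the $s$-clusters. On connected sets of $k$ points it equals $\frac{z^k}{k!}e^{-z|A^+|}dx_1\cdots dx_k$. The Mecke formula gives a Markov property:
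\begin{equation}\label{markov}
\E\sum_AF(A,\omega\setminus A)=\int\E F(A,\omega\setminus A^+)\,\nu(dA).
\end{equation}
It holds in the same way for the clusters of added deterministic points. Iterating it has three consequences.

First, the joint intensity of distinct clusters $A_1,\dots,A_k$ has the following density with respect to $\nu^{\otimes k}$:
\begin{equation}\label{joint}
\1\{A_i\cap A_l^+=\emptyset\text{ for }i\ne l\}\,\exp\Big(z\sum_i|A_i^+|-z\Big|\bigcup_iA_i^+\Big|\Big).
\end{equation}

Second, suppose that each $F_i(A)$ is the sum of a nonnegative function over tuples of points of $A$. Then $\sum_AF_i(A)$ increases with the configuration, so
\begin{equation}\label{product}
\E\sum_{A_1,\dots,A_k\text{ distinct}}\ \prod_iF_i(A_i)\le\prod_i\E\sum_AF_i(A).
\end{equation}

Third, call an ordered pair $(x,y)$ a \emph{link} if $x,y$ lie in different $s$-clusters and $|x-y|<1$. Then $y$ lies in a shell of volume at most $Cs$ around $x$. Write $\mathbf EF(0,A)$ for the supremum, over Borel sets $V$, of $\E F(0,A)$ when $A$ is the cluster of $0$ in $(\omega\cap V)\cup\{0\}$. Let $F\ge0$ be translation invariant. Given finitely many clusters and a point $x$ in one of them,
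\begin{equation}\label{step}
\E\Big[\sum_{y:\ (x,y)\text{ is a link to a new cluster}}F(y,A(y))\ \Big|\ \text{the given clusters}\Big]\le Cs\,\mathbf EF(0,A).
\end{equation}

\begin{lemma}\label{lem:moments}
Assume \eqref{gap}. For $k\ge0$, $M>0$, $0<t\le c$ and measurable $\phi\ge0$:
\begin{enumerate}[label=\rm(\alph*)]
\item $\mathbf E[j(0)^k\#A]+\mathbf E\sum_{x\in A}j(x)^k\le C_k/s$;
\item $\mathbf E[\#A\wedge M]\le C\sqrt M$;
\item $\mathbf E\sum_{x\in A}\big((1+ts)^{\ell(\Gamma(0,x))}-1\big)\le Ct/s$;
\item $\mathbf E\sum_{x\in A}\sum_{e\in\Gamma(0,x)}\phi(s_e)\le Cs^{-2}\int_s^1\phi$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Replace $j(x)$ by the number $J(x)$ of all points in $B(x,2)$. By monotonicity we may take $V=\R^d$, and then the two expectations agree by mass transport. The cluster $A$ is covered by the clusters that the points of $B(0,2)$ form, one at a time, with the points outside that ball. Given the points inside, $\#A$ therefore has mean at most $CJ(0)/s$.

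(b) This follows from (M3) and monotonicity.

(c), (d) Deleting $k$ edges from a path leaves $k+1$ disjoint connections. By the Mecke formula and BK, $\mathbf E\sum_x\binom{\ell(\Gamma(0,x))}k\le(C/s)^{k+1}$, and the binomial theorem gives (c). Taking $k=1$ and weighting the deleted edge by $\phi$ gives (d).
\end{proof}

The next proof contains a continuum version of Hara's bound on the correlation length \cite{Har}.

\begin{lemma}\label{lem:chem}
Almost surely, the following holds for every $x\in\omega$ and all large $L$. Every path of the $0$-graph from $x$ to $\R^d\setminus B(x,L)$ has at least $cL\eps^{-1/2}$ edges. Every curve in $\CC$ from $x$ to that set has length at least $cL\eps^{-1/2}$.
\end{lemma}

\begin{proof}
For $z<\zeta_c$ put $g=\zeta_c-z$ and $M_n(z)=\frac1{(2n)!}\int y_1^{2n}\tau_z(y)\,dy$. These moments are finite by the BK bound in the preceding proof. Odd moments vanish, so \eqref{russo} gives $M_n'\le\sum_{i=0}^nM_iM_{n-i}$.

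Let $b_n=\sup_zg^{n+1}M_n(z)$. Then $b_0\le\frac54$ by (M1), and $b_1<\infty$ by \eqref{IR}. For $n\ge2$ it follows that
\[
(g^{5/2}M_n)'\le g^{1/2-n}\sum_{i=1}^{n-1}b_ib_{n-i}.
\]
Integrating from $z=0$ gives $b_n\le C^n+2\sum_{i=1}^{n-1}b_ib_{n-i}$. Comparison with the Catalan numbers shows that $b_n$ grows at most exponentially. Hence $\int\cosh(c\sqrt g\,y_1)\tau_z(y)\,dy\le C/g$, and likewise in the other coordinates.

Add a point at $0$ and thin the other points from intensity $\zeta$ to $\zeta_c-\eps$. A path from $0$ with $k$ edges survives with probability at least $e^{-C\eps k}$. So the probability of reaching distance $L$ within $k$ edges is at most $C\eps^{-1}e^{C\eps k-c\sqrt\eps L}$. Borel--Cantelli and the Mecke formula give the first claim.

For a curve of length $l$, take a shortest path among the balls that meet it. Its vertices lie within distance $\frac12$ of the curve and have bounded density. So there are at most $C(l+1)$ of them, which gives the second claim.
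\end{proof}

\subsection{Neck estimates}

This subsection is deterministic. Call $B(x,\frac14)$ the \emph{core} of $x$. For $g\in H^1_{\rm loc}(\CC)$ let $g_x$ be its mean over the core. For a set $A$ of centers put
\[
B_A=\bigcup_{x\in A}B_x,\qquad\DD_A(g)=\int_{B_A}\dd^\beta|\nabla g|^2 .
\]
If $B(z,h)\subset B_A$ and $h\le1$, then $\dd\ge h/2$ on $B(z,h/2)$. By Cauchy--Schwarz,
\begin{equation}\label{avg}
\fint_{B(z,h/2)}|\nabla g|\le Ch^{-m-1}\DD_A(g)^{1/2}.
\end{equation}
If $z$ and $h$ move with bounded speed, the mean of $g$ over $B(z,h/2)$ has derivative at most $C$ times the left side of \eqref{avg}.

\begin{lemma}\label{lem:edge}
Let $e=\{x,y\}$ with $s_e>0$. For $z\in[x,y]$ at distance $t$ from the midpoint, put $h(z)^2=\frac14(1-|x-y|^2)+t^2$, so that $h(z)^2\ge s_e/4+t^2$. Then $B(z,h(z))\subset B_x\cup B_y$, and
\begin{equation}\label{axis}
|g_x-g_y|\le C\int_{[x,y]}\Big(\fint_{B(z,h(z)/2)}|\nabla g|\Big)dz\le Cs_e^{-m/2}\DD_e(g)^{1/2}.
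\end{equation}
Consequently, if $\Gamma$ is a geodesic with endpoints $x,y$, then
\begin{equation}\label{res}
|g_x-g_y|^2\le CR(\Gamma)\,\DD_\Gamma(g),\qquad R(\Gamma):=\sum_{e\in\Gamma}s_e^{-m}.
\end{equation}
\end{lemma}

\begin{proof}
Write $z=(1-\theta)x+\theta y$. For every $v$,
\[
(1-\theta)|v-x|^2+\theta|v-y|^2=|v-z|^2+\tfrac14-h(z)^2,
\]
which proves the inclusion. The function $h$ is $1$-Lipschitz and equals $\frac12$ at both ends. Now \eqref{avg} gives \eqref{axis}. For \eqref{res} use Cauchy--Schwarz and the bounded density of $\Gamma$.
\end{proof}

\begin{lemma}\label{lem:ext}
Let $0<s\le s_0$, and let $v$ be a function on the centers that is constant on $s$-clusters. There is a locally Lipschitz function $\hat v$ on $\CC$ with the following properties. It equals $v(x)$ on the core of $x$ and is at least $v(x)$ on $B_x$. Its value at $z$ lies between the values of $v$ at two centers in $B(z,1)$. For every $g\in H^1_{\rm loc}(\CC)$,
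\begin{equation}\label{ext}
\int_\CC\dd^\beta|\nabla\hat v|^2g^2\le C\sum_{\text{links }(x,y)}\big(v(y)-v(x)\big)_+^2\,\big(j(x)j(y)\big)^{\beta+1}\big[\DD_{A(x)}(g)+s^mg_x^2\big].
\end{equation}
If $v$ jumps across only finitely many links, then $\nabla\hat v$ is bounded.
\end{lemma}

\begin{proof}
Put $r=\sqrt s$. Let $(x,y)$ be a link and $o$ its midpoint.

\emph{Step 1: geometry.} The lens $B_x\cap B_y$ lies in $B(o,r)$. If $B_w$ meets $B(o,\frac1{10})$, then
\[
\min\{|w-x|^2,|w-y|^2\}\le|w-o|^2+\tfrac14<(\tfrac45)^2 .
\]
So $w$ belongs to $A(x)$ or $A(y)$, and is within $\frac45$ of $x$ or $y$ accordingly. Its distance from the other endpoint is at least $1-s$, so its core misses $B(o,3r)$.

We claim that
\begin{equation}\label{depth}
\dd\le Cj(x)j(y)\,r\qquad\text{on }B(o,3r).
\end{equation}
We may assume $3j(x)j(y)r<\frac1{10}$. At most $j(x)j(y)$ lenses between $A(x)$ and $A(y)$ meet $B(o,\frac1{10})$, and each has diameter at most $2r$. Hence some sphere around $o$ of radius at most $3j(x)j(y)r$ misses all of them. This sphere is connected, and it meets $B_{A(x)}$ and $B_{A(y)}$ in disjoint nonempty open sets. So it contains a point outside $\CC$, which proves \eqref{depth}.

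\emph{Step 2: definition.} Outside the lenses of links, each point of $\CC$ is covered by a single cluster. Let $v_0$ be the value of that cluster. On $B(o,3r)$ put $v_1=\max\{v(x),v(y)\}$. This is consistent, because by Step 1 links with midpoints closer than $\frac1{10}$ join the same two clusters. Let $\vartheta(z)$ be the maximum over all links of $\min\{1,(3-|z-o|/r)_+\}$, and set
\[
\hat v=(1-\vartheta)v_0+\vartheta v_1 .
\]
Up to a null set, $\nabla\hat v$ is nonzero only at points of $B(o,3r)\cap B_{A(x)}$ for links with $v(y)>v(x)$. There it is at most $(v(y)-v(x))/r$. All assertions except \eqref{ext} follow.

\emph{Step 3: a trace inequality.} Let $w\in A(x)$ be such that $O=B_w\cap B(o,3r)$ is nonempty. Let $Q$ be the image of the core of $w$ under the homothety of ratio $2r$ centered at a point of $O$. Varying the ratio from $2r$ to $1$ and using \eqref{avg}, we find that the mean $g_Q$ of $g$ over $Q$ satisfies $|g_Q-g_w|^2\le Cs^{-m}\DD_{\{w\}}(g)$.

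For $z\in O$, $q\in Q$ and $0\le\theta\le1$, the value of $\dd$ at $z+\theta(q-z)$ is at least $\theta r/2$, by convexity of $B_w$. It is also at least $\dd(z)-C\theta r$. Hence it is at least $c\,\dd(z)$. Integrating along these segments gives
\[
\dd(z)^{\beta/2}|g(z)-g_Q|\le C\int_{B_w\cap B(z,Cr)}\frac{\dd(z')^{\beta/2}|\nabla g(z')|}{|z-z'|^{d-1}}\,dz'.
\]
By Young's inequality, $\int_O\dd^\beta(g-g_Q)^2\le Cr^2\DD_{\{w\}}(g)$. Together with \eqref{depth} and $r^{d+\beta-2}=s^m$, this yields
\[
r^{-2}\int_O\dd^\beta g^2\le C\big(j(x)j(y)\big)^\beta\big[\DD_{\{w\}}(g)+s^mg_w^2\big].
\]
Since $|w-x|\le\frac45$, Lemma \ref{lem:edge} gives $g_w^2\le2g_x^2+C\DD_{A(x)}(g)$. There are at most $j(x)$ such points $w$. Summing over them and over the links proves \eqref{ext}.
\end{proof}

\section{Proof of Theorem \ref{thm:main}: the upper bound}\label{sec:upper}

\subsection{Exponential weights}

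Fix a center $x_*\in\CC_\infty$ with core $Q$.

\begin{lemma}\label{lem:davies}
Let $\lambda,b>0$. Suppose that for all large $L$ there is a bounded function $\psi$ on $\CC_\infty$, with bounded gradient, such that $\psi=0$ outside $B(x_*,L+1)$, $\psi\le C_\omega-bL$ on $Q$, and
\begin{equation}\label{agmon}
\int_{\CC_\infty}\|\nabla\psi\|_a^2\,g^2\le\mathcal E(g)+\lambda\|g\|_2^2\qquad\text{for all $g$ in the form domain}.
\end{equation}
Then $\overline H_\zeta(p)\le\lambda$ for $|p|<b$.
\end{lemma}

\begin{proof}
The function $g=e^\psi P_t\1_Q$ satisfies $\frac12\partial_t\|g\|_2^2=-\mathcal E(g)+\int\|\nabla\psi\|_a^2g^2\le\lambda\|g\|_2^2$. So the mass of $P_t\1_Q$ in $B(x_*,L+2)\setminus B(x_*,L+1)$ is at most $C_\omega'L^de^{\lambda t-bL}$. Summing over $L$ gives $\int_QP_te_p=\int e_pP_t\1_Q\le C_{\omega,p}e^{\lambda t}$.
\end{proof}

\subsection{An auxiliary percolation on the necks}

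Let $C_0\eps\le s\le s_0$ and $\lambda=s^{m+2}$. For a point $x$ of an $s$-cluster $A$ define
\begin{gather*}
\mathsf R(x)=\min_{o\in A}\Big[R(\Gamma(o,x))+\frac1{\#A}\sum_{y\in A}R(\Gamma(o,y))\Big],\qquad\bar\jmath=\frac1{\#A}\sum_{y\in A}j(y),\\
W(x)=j(x)^{\beta+1}\Big(1+s^m\mathsf R(x)+\frac{\bar\jmath}{s^2\#A}\Big).
\end{gather*}
These quantities depend only on $x$ and $A$. By Cauchy--Schwarz, $\sum_{y\in A}|g_y|\le C(\bar\jmath\,\#A)^{1/2}\|g\|_{L^2(B_A)}$. Comparing $g_x$ with the average of the $g_y$ by means of \eqref{res}, we obtain
\begin{equation}\label{Wbound}
j(x)^{\beta+1}\big[\DD_A(g)+s^mg_x^2\big]\le CW(x)\big[\DD_A(g)+\lambda\|g\|^2_{L^2(B_A)}\big].
\end{equation}

Let $\Lambda$ be a large constant. Given $\omega$, declare each link $(x,y)$ open independently, with the probability $\pi_{xy}$ determined by
\[
\frac{\pi_{xy}}{1-\pi_{xy}}=\frac{W(x)j(y)^{\beta+1}}\Lambda .
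\]
Regard the link as an arrow from $A(x)$ to $A(y)$. Call a cluster a \emph{target} if it has a point outside $B(x_*,L)$. Let $h(x)$ be the probability that $A(x)$ reaches a target along open arrows. Then $h>0$ on the centers in $\CC_\infty$, and $h=1$ on targets.

\begin{lemma}\label{lem:piv}
For every $s$-cluster $A\subset\CC_\infty$,
\[
\sum_{\text{links }(x,y),\ x\in A}W(x)j(y)^{\beta+1}\Big(\log\frac{h(y)}{h(x)}\Big)_+^2\le\Lambda .
\]
\end{lemma}

\begin{proof}
We may assume that $A$ is not a target. The difference $h(y)-h(x)$ is at most the probability that $A(y)$ reaches a target and $A$ does not. On that event $(x,y)$ is closed. Opening it multiplies the probability by $\pi_{xy}/(1-\pi_{xy})$.

In the new configuration $A$ reaches a target. Moreover, $(x,y)$ is the only open arrow leaving $A$ whose head reaches a target without visiting $A$. So the new events are disjoint for different links, and
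\[
\sum_{(x,y),\ x\in A}\frac{\pi_{xy}}{1-\pi_{xy}}\big(h(y)-h(x)\big)_+\le h(A).
\]
Divide by $h(A)$ and use $(\log t)^2\le t-1$ for $t\ge1$.
\end{proof}

\begin{lemma}\label{lem:decay}
If $\Lambda$ is large enough, then almost surely $h(x_*)\le C_\omega\exp(-csL\eps^{-1/2})$ for all large $L$.
\end{lemma}

\begin{proof}
By the Mecke formula we may take $x_*$ to be an added point. Put $\bar\pi(x)=\min\{1,W(x)/\Lambda\}$, so that $\pi_{xy}\le\bar\pi(x)j(y)^{\beta+1}$.

Consider the measures $s\,\E\sum_{x\in A}$, with $A$ and $V$ as in the definition of $\mathbf E$. They have bounded mass. Under them $j(x)$ and $\bar\jmath$ have bounded means, by Lemma \ref{lem:moments}(a). So does $s^m\mathsf R(x)$, by (d) with the choice $o=0$, because $m>1$. By (b), the set $\{s^2\#A\le\delta\}$ has mass at most $C\sqrt\delta$. Thus $W$ is tight, and $s\,\mathbf E\sum_x\bar\pi(x)\to0$ as $\Lambda\to\infty$, uniformly in $s$. By Cauchy--Schwarz, (a) and (c),
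\begin{equation}\label{small}
s\,\mathbf E\Big[j(0)^{\beta+1}\sum_{x\in A}\bar\pi(x)(1+ts)^{1+\ell(\Gamma(0,x))}\Big]\le C\Big(s\,\mathbf E\sum_{x\in A}\bar\pi(x)+Ct\Big)^{1/2}.
\end{equation}
Without the factor $\bar\pi$ the left side is bounded.

A \emph{chain} is a sequence $y_0=x_*,x_0,y_1,x_1,\dots,y_l,x_l$ in which $x_i\in A(y_i)$, these clusters are distinct, and each $(x_i,y_{i+1})$ is a link. Let
\[
Z=\sum_{\text{chains}}\ \prod_{i<l}\pi_{x_iy_{i+1}}\prod_{i\le l}(1+ts)^{1+\ell(\Gamma(y_i,x_i))}.
\]
Integrate out the clusters with \eqref{step}, starting from the last one. By \eqref{small}, each intermediate cluster contributes a factor at most $\frac12$ once $t$ is small and $\Lambda$ is large. Hence $\E Z<\infty$.

By Lemma \ref{lem:chem}, a chain with $|x_l-x_*|\ge L$ has $\sum_i(1+\ell(\Gamma(y_i,x_i)))\ge cL\eps^{-1/2}$. A union bound over such chains gives $h(x_*)\le Z(1+ts)^{-cL/\sqrt\eps}$.
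\end{proof}

\subsection{Concluding the proof of \eqref{goal1}}

Suppose first that $\lambda=s^{m+2}$ with $C_0\eps\le s\le s_0$. Apply Lemma \ref{lem:ext} to $v=\log h$ on $\CC_\infty$, with $v=0$ elsewhere. The sets $B_A$ have bounded overlap. So \eqref{ext}, \eqref{Wbound} and Lemma \ref{lem:piv} give
\[
\int_{\CC_\infty}\|\nabla\hat v\|_a^2\,g^2\le C\Lambda\big(\mathcal E(g)+\lambda\|g\|_2^2\big).
\]
Thus $\psi=c\hat v$ satisfies \eqref{agmon}. It vanishes outside $B(x_*,L+1)$. By Lemma \ref{lem:decay}, Lemma \ref{lem:davies} applies with $b=cs\eps^{-1/2}\asymp\gamma(\lambda)$.

If $\lambda\le\lambda_0:=(C_0\eps)^{m+2}$, multiply the weight constructed for $\lambda_0$ by $(\lambda/\lambda_0)^{1/2}$. It then satisfies \eqref{agmon}, with $b\asymp(\lambda/\lambda_0)^{1/2}\eps^{1/2}\asymp\gamma(\lambda)$.

If $\lambda\ge s_0^{m+2}$, let $d_\omega$ be the interior distance in $\CC_\infty$ and take
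\[
\psi=-(\lambda/\kappa)^{1/2}\big(cL\eps^{-1/2}-d_\omega(x_*,\cdot)\big)_+ .
\]
Then $\|\nabla\psi\|_a^2\le\lambda$. By Lemma \ref{lem:chem}, Lemma \ref{lem:davies} applies with $b\asymp(\lambda/\eps)^{1/2}\asymp\gamma(\lambda)$. \qed

\section{The network of large clusters}\label{sec:network}

Let $K$ be a large constant, and put
\[
\varrho=\eps/K,\qquad\xi=\varrho^{-1/2},\qquad n=\varrho^{-2},\qquad N=\varrho^3\xi^d .
\]
We will split $\omega$ into independent Poisson processes $\omega_0$ and $\omega_1$. In this section ``cluster'' means $\varrho$-cluster of $\omega_0$. Large clusters have about $n$ points and extent $\xi$, and a ball of radius $\xi$ holds about $N$ of them.

Given a constant $\Lambda$, unrelated to that of Section \ref{sec:upper}, a \emph{bridge} is a triple $(y,A,A')$ where $A\ne A'$ are clusters with at least $n/\Lambda$ points and $y\in\omega_1\cap A^+\cap A'^+$. For a function $(u_x)_{x\in\omega}$ put
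\[
\osc_A(u)=\max_{\text{bridges }(y,A,A')}\ \frac1{\#A}\sum_{x\in A}|u_x-u_y|,
\]
with $\max\emptyset=0$. We write $\langle\sum\cdots\rangle$ for the expected sum per unit volume. By mass transport, it does not matter at which point a term is located.

\begin{prop}\label{prop:network}
There are constants $K,\Lambda$ such that the following holds for small $\eps$. There is a splitting in which $\omega_0$ satisfies \eqref{gap} with $s=\varrho$ and $\omega_1$ has intensity at most $2\eps$, and for which
\[
\Big\langle\sum_A\osc_A(u)\Big\rangle\ge c\,\varrho^{5/2}|p|
\]
whenever $u_x-p\cdot x$ is finite and stationary.
\end{prop}

Until $K$ is chosen in Section \ref{sec:conclude}, no constant depends on it.

\subsection{Contacts between clusters}

By \eqref{russo} and the Mecke formula, the derivative of $\int\tau$ in the intensity is comparable to the left side of \eqref{contacts} below. By (M1) and the mean value theorem, we can therefore choose the intensity $\zeta_0$ of $\omega_0$ so that $\varrho\le\zeta_c-\zeta_0(1-\varrho)^d\le C\varrho$ and
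\begin{equation}\label{contacts}
\E\sum_{A\ne A'}\#A\,\#A'\,\1\{0\in A^+\cap A'^+\}\ge c\varrho^{-2}.
\end{equation}
Since $|\zeta_0-\zeta_c|\le C\varrho$, the intensity of $\omega_1$ lies in $[K\varrho/2,2K\varrho]$ when $K$ is large.

Let $\varphi=\1_{B(0,2)}$ and define
\[
q_1(y)=\E\sum_A\mu_A(0)\mu_A(y),\qquad q_2(y)=\frac1n\,\E\sum_A\#A\,\mu_A(0)\mu_A(y).
\]
Then $q_1=\zeta_0\,\varphi*G*\varphi$. Three points of a cluster are joined disjointly to a common vertex. So BK gives the tree-graph bounds $q_2\le C\varrho\,\varphi*G*G*\varphi$ and $\mathbf E(\#A)^2\le C\varrho^{-3}$. Fourier inversion, \eqref{IR} and $d>12$ now give
\begin{equation}\label{diagrams}
\int q_2^2\le C\varrho^2,\qquad q_2^{*3}(0)\le C\varrho^3,\qquad\varrho^l\|q_1^{*l}\|_\infty\le C_l\,\xi^{-d}\quad(l>d/2).
\end{equation}

Let $b(A)$ be the barycenter of $A$, and put $A^*=A^+\cap B(b(A),\Lambda\xi)$. Call a finite connected set $A$ \emph{good} if $n/\Lambda\le\#A\le\Lambda n$ and $A^*\neq\emptyset$. Let $\QQ_0$ and $\QQ$ be the families of good sets with $|b(A)|\le(\Lambda+1)\xi$ and $|b(A)|\le(\Lambda+2)\xi$ respectively. For good $A,A'$ and a further constant $\Lambda'$, define
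\begin{align*}
\bar w(A,A')&=\varrho\,|A^*\cap A'^*|\ \1\{A\cap A'^+=\emptyset,\ |A^+\cap A'^+|\le\Lambda'\},\\
w(A,A')&=\bar w(A,A')\,e^{-\zeta_0|A^+\cap A'^+|}.
\end{align*}
Both kernels are symmetric, translation invariant and at most $\Lambda'\varrho$. The exponential factor cancels the one in \eqref{joint}. We write $\bar w(A,\HH)=\int_\HH\bar w(A,A')\,\nu(dA')$.

\begin{lemma}\label{lem:kernel}
For suitable constants $\Lambda,\Lambda'$ and $D\ge1$:
\begin{enumerate}[label=\rm(\alph*)]
\item $\nu(\QQ)\le CN$, and $\bar w(A,\QQ)\le D$ for every good $A$;
\item $\iint_{\QQ_0^2}\bar w\,d\nu\,d\nu\ge cN$;
\item for $l>d/2+1$, the $l$-fold iterate of $\bar w$ with respect to $\nu$ is at most $C_l/N$.
\end{enumerate}
\end{lemma}

\begin{proof}
By Markov's inequality, the points of good clusters have intensity at most $C\varrho$. So the good clusters themselves have intensity at most $C\varrho^3$. Also $\bar w(A,A')\le\varrho\int\mu_A\mu_{A'}$ and $\int\mu_A\le Cn$. This gives (a). It also bounds the $l$-fold iterate by $C\varrho^ln^2\|q_1^{*(l-1)}\|_\infty$, and (c) follows from \eqref{diagrams}.

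For (b), consider the terms of \eqref{contacts} in which $A$ is not good or $0\notin A^*$. By \eqref{markov} they contribute at most
\[
C\varrho^{-1}\,\mathbf E\big[\#A;\ \#A<n/\Lambda\ \text{ or }\ \#A>\Lambda n\ \text{ or }\ |b(A)|\ge\Lambda\xi/2\big]\le C\Lambda^{-1/2}\varrho^{-2},
\]
with $C$ independent of $\Lambda$. The three cases use, in order, Lemma \ref{lem:moments}(b), the bound on $\mathbf E(\#A)^2$, and $\#A\,|b(A)|^2\le\sum_{x\in A}|x|^2$ together with \eqref{IR}. The same holds with $A'$ in place of $A$.

Fix $\Lambda$ large and divide by $(\Lambda n)^2$. The expected number of pairs of distinct good clusters with $0\in A^*\cap A'^*$ is then at least $c\varrho^2$. By \eqref{product}, those with $|A^+\cap A'^+|>\Lambda'$ contribute at most $(C/\Lambda')\int q_2^2\le C\varrho^2/\Lambda'$. Fix $\Lambda'$ large, and integrate the contact point over $B(0,\xi)$. By \eqref{joint},
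\[
\iint_{\QQ_0^2}\bar w\,d\nu\,d\nu=\E\sum_{A,A'\in\QQ_0}w(A,A')\ge c\varrho^3\xi^d.\qedhere
\]
\end{proof}

\subsection{Moving in a prescribed direction}

Choose orthonormal vectors $\mathbf e_1,\mathbf e_2$ with $p=|p|\mathbf e_1$.

\begin{lemma}\label{lem:ladder}
There are constants $k$ and $c_1\in(0,1)$, lengths $t_1,t_2\in[c\xi,\xi]$, and a family $\GG\subset\QQ_0$ with $\nu(\GG)\ge cN$, with the following property. For each $v\in\{\pm t_1\mathbf e_1,\pm t_2\mathbf e_2\}$ there are families $\HH_0=\GG,\HH_1,\dots,\HH_k=\GG+v$ contained in $\QQ$ such that
\[
\bar w(A,\HH_{i+1})\ge c_1\qquad\text{for all }A\in\HH_i,\ 0\le i<k .
\]
\end{lemma}

\begin{proof}
Let $T$ be the operator on $L^2(\QQ_0,\nu)$ with kernel $\bar w$, and fix a power of two $l>d/2+1$. We have $\langle1,T^{2i}1\rangle\ge\langle1,T^i1\rangle^2/\nu(\QQ_0)$, so Lemma \ref{lem:kernel} gives $\langle1,T^l1\rangle\ge cN$. The kernel of $T^l$ is at most $C/N$. Hence it is at least $c/N$ on a symmetric set $E\subset\QQ_0^2$ of measure at least $cN^2$. Let $E_A$ denote the sections of $E$. For some constant $c_2$, the sets $A$ with $\nu(E_A)\ge c_2N$ have measure at least $cN$.

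Let $\delta>0$, and call a pair $(A,A')$ \emph{poor} if $\nu(E_A\cap E_{A'})<\delta^2N$. By Fubini,
\[
\int\nu^{\otimes2}\{\text{poor pairs in }E_{A_0}^2\}\,\nu(dA_0)\le C\delta^2N^3 .
\]
So there is $A_0$ with $\nu(E_{A_0})\ge c_2N$ for which the poor pairs in $E_{A_0}^2$ have measure at most $C\delta^2N^2$. Let $\GG$ consist of the $A\in E_{A_0}$ whose poor partners in $E_{A_0}$ have measure at most $\delta N$. Then $\nu(\GG)\ge c_2N/2$ for small $\delta$.

Let $I$ be a large integer and $\alpha\in\{1,2\}$. The translates $\GG+(i\xi/I)\mathbf e_\alpha$, $1\le i\le I$, all lie in $\QQ$, which has measure at most $CN$. So two of them overlap in measure at least $c_3N$, where $I$ and $c_3$ do not depend on $\delta$. By translation invariance there is $t_\alpha\in[\xi/I,\xi]$ with $\nu(\GG\cap(\GG\pm t_\alpha\mathbf e_\alpha))\ge c_3N$.

Now fix $\delta\le c_3/2$. Each $A\in\GG$ has partners of measure at least $c_3N/2$ in $\GG\cap(\GG+v)$ that are not poor. On such pairs the kernel of $T^{2l}$ is at least $c/N$. Put $k=2l$, and from now on let $T$ act on $\QQ$. We have shown that $T^k\1_{\GG+v}\ge c$ on $\GG$.

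Put $\HH_k=\GG+v$ and, going backwards, $\HH_i=\{A\in\QQ:\bar w(A,\HH_{i+1})\ge c_1\}$. Since $T1\le D$, induction on $i$ gives $T^i\1_{\HH_k}\le ic_1D^{i-1}$ outside $\HH_{k-i}$. For small $c_1$ this forces $\GG\subset\HH_0$, and we replace $\HH_0$ by $\GG$.
\end{proof}

\subsection{The random contact graph}

Let $\VV$ be the set of clusters of $\omega_0$ that belong to $\QQ$. For $S,S'\subset\VV$ write $w(S,S')$ for the sum of $w$ over $S\times S'$.

\begin{lemma}\label{lem:lln}
For every measurable $\HH\subset\QQ$,
\[
\E\sum_{A\in\VV}\big(w(A,\VV\cap\HH)-\bar w(A,\HH)\big)^2\le C\varrho N .
\]
\end{lemma}

\begin{proof}
By \eqref{joint}, the left side equals
\[
\E\sum_{A\in\VV}\ \sum_{A',A''\in\VV\cap\HH}w(A,A')w(A,A'')-\int_\QQ\bar w(A,\HH)^2\,\nu(dA).
\]
When $A'^+\cap A''^+=\emptyset$, the density \eqref{joint} of the triple is the product of the densities of $(A,A')$ and $(A,A'')$. So these terms contribute no more than the subtracted integral. The terms with $A'=A''$ contribute at most $C\varrho N$, since $w\le\Lambda'\varrho$.

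In the remaining nonzero terms the neighborhoods of the three clusters meet pairwise. Each pair then has $\int\mu_\cdot\,\mu_\cdot\ge c$, and for $(A,A')$ this integral can be restricted to $B(0,C\xi)$. By \eqref{product} and \eqref{diagrams}, the expected number of such triples is at most $C\xi^dq_2^{*3}(0)\le CN$. Each has weight at most $C\varrho^2$.
\end{proof}

For $\eta>0$ let $\Theta(\eta)$ be the maximum of $w(S,S')$ over $S,S'\subset\VV$ with $\#S,\#S'\le\eta N$.

\begin{lemma}\label{lem:smallsets}
For small $\varrho$ there is a deterministic $\eta\ge c$ with $2\eta N\le\nu(\GG)$ and $\E\Theta(\eta)\le\frac3{16}c_1\eta N$.
\end{lemma}

\begin{proof}
Let $\mathsf w$ be the matrix $w$ restricted to those $A\in\VV$ with $w(A,\VV)\le2D$, and define $\Theta'$ from $\mathsf w$. If $w(A,\VV)>2D$, then $(w(A,\VV)-\bar w(A,\QQ))^2\ge w(A,\VV)/2$. So Lemma \ref{lem:lln} gives $\E\Theta\le\E\Theta'+C\varrho N$.

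\emph{Step 1: a trace bound.} Write $\tr\mathsf w^l$ as a sum over closed walks, with $l\ge d$. By \eqref{product} and \eqref{diagrams}, the walks through distinct clusters contribute at most $C_l\,\xi^d\varrho^lq_1^{*l}(0)\le C_l$ in expectation. Every other walk splits at a repeated vertex into closed walks of lengths $i\le l/2$ and $l-i$. Since $\mathsf w^i(A,A)\le\Lambda'\varrho(2D)^{i-1}$,
\[
\E\tr\mathsf w^l\le C_l+C_l\,\varrho\max_{l/2\le i<l}\E\tr\mathsf w^i .
\]
Start from the trivial bound $\E\tr\mathsf w^l\le C_lN$. Induction on $r$ gives $\E\tr\mathsf w^l\le C_l(1+\varrho^rN)$ for $l\ge2^rd$. Hence $\E\tr\mathsf w^l\le C$ for the even integer $l=2^dd$.

\emph{Step 2: choice of scale.} Put $\delta=c_1/16$ and $\eta_i=\eta_0(\delta/64D)^i$, where $\eta_0$ is a constant with $2\eta_0N\le\nu(\GG)$. Call $i$ \emph{bad} if $\Theta'(\eta_i)>\delta\eta_iN$. For each bad $i$ there is a set $X_i$ with $\#X_i\le2\eta_iN$ and $\mathsf w(X_i,X_i)>\delta\eta_iN$.

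Remove from $X_i$ all $X_{i'}$ with $i'>i$. This removes at most $4\eta_{i+1}N$ vertices, hence weight at most $\delta\eta_iN/4$. We obtain disjoint sets, on each of which the restriction of $\mathsf w$ has an eigenvalue at least $\delta/4$. The entries of $\mathsf w$ are nonnegative, so the number of bad indices is at most $(4/\delta)^l\tr\mathsf w^l$.

By Step 1, some $i\le C$ is bad with probability at most $\delta/2D$. Since always $\Theta'(\eta_i)\le2D\eta_iN$, we get $\E\Theta'(\eta_i)\le2\delta\eta_iN$. Take $\eta=\eta_i$.
\end{proof}

\subsection{Concluding the proof of Proposition \ref{prop:network}}\label{sec:conclude}

\emph{Step 1: concentration.} We claim that, with probability at least $1-Ce^{-c\xi}$,
\begin{equation}\label{goodbase}
\begin{gathered}
\#\VV\le CN,\qquad\#(\VV\cap\GG)\ge\eta N,\qquad\Theta(\eta)\le\tfrac14c_1\eta N,\\
\sum_{A\in\VV\cap\HH_i}\big(c_1-w(A,\VV\cap\HH_{i+1})\big)_+\le\tfrac18c_1\eta N\quad\text{for all $i<k$ and all four }v.
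\end{gathered}
\end{equation}
By Lemmas \ref{lem:kernel}--\ref{lem:smallsets}, the expectations of these quantities satisfy the inequalities with a margin of $cN$. In particular the last has expectation at most $C\varrho^{1/2}N$.

Tile space by cubes of diameter $\frac14$. Changing $\omega_0$ in one cube deletes and creates at most $C$ clusters. Each $A\in\VV$ has $w(A,\VV)\le C\varrho|A^+|\le C/\varrho$. So each quantity in \eqref{goodbase} changes by at most $C/\varrho$.

Every member of $\VV$ has a point in $B(0,C\xi)$. For each cube meeting this ball, explore the single cluster containing its points. Examine one point at a time, and stop when the cluster is exhausted or more than $\Lambda n$ points have been found. This determines $\VV$ and reveals at most $C\xi^dn$ cubes. The Doob martingale along the exploration has increments at most $C/\varrho$. By Azuma's inequality, a deviation of $cN$ has probability at most
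\[
2\exp\big(-cN^2\varrho^2/(\xi^dn)\big)=2\exp(-c\,\xi^{d-20}).
\]
Since $d\ge21$, the claim follows.

\emph{Step 2: sprinkling.} Assume \eqref{goodbase}. Let $S\subset\VV\cap\HH_i$ with $\#S=\lceil\eta N/2\rceil$, and let $S'\subset\VV$ with $\#S'\le\eta N$. Then
\[
w\big(S,(\VV\cap\HH_{i+1})\setminus S'\big)\ge\big(\tfrac12-\tfrac18-\tfrac14\big)c_1\eta N .
\]
The sets $A^+$ have bounded overlap. So the locations at which a point of $\omega_1$ would bridge $S$ to $(\VV\cap\HH_{i+1})\setminus S'$ have volume at least $cN/\varrho$. They contain no point of $\omega_1$ with probability at most $e^{-cKN}$. There are at most $4^{CN}$ choices of $(S,S')$.

We now fix $K$ large. With probability at least $1-Ce^{-c\xi}$, we then have $\#(\VV\cap\GG)\ge\eta N$ and, for all $i$ and $v$,
\begin{equation}\label{expand}
\begin{gathered}
\text{every set of at least $\eta N/2$ members of $\VV\cap\HH_i$ is bridged}\\
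\text{to more than $\eta N$ members of $\VV\cap\HH_{i+1}$}.
\end{gathered}
\end{equation}
In this case we call the origin \emph{regular}. Regularity of the other sites of the lattice $\Z t_1\mathbf e_1+\Z t_2\mathbf e_2$ is defined by translation. It depends only on the points within distance $Cn$ of the site.

\emph{Step 3: quantiles.} Suppose that the origin is regular. Let $u(A)$ be the average of $u$ over $A$, and let $I_A$ be the closed interval with center $u(A)$ and radius $\osc_A(u)$. Bridged clusters have intersecting intervals, since both intervals contain $u_y$. Let $U_i$ be the $\lceil\frac34\eta N\rceil$-th largest value of $u(A)$ on $\VV\cap\HH_i$. It exists by \eqref{expand}.

Let $U_{i+1}<t<U_i$, and suppose that at most $\eta N/4$ of the intervals $I_A$, $A\in\VV$, contain $t$. Then at least $\eta N/2$ members of $\VV\cap\HH_i$ have their intervals entirely above $t$. A cluster $A'$ bridged to one of them has $u(A')>t$ or $t\in I_{A'}$. Fewer than $\eta N$ members of $\VV\cap\HH_{i+1}$ do so, which contradicts \eqref{expand}. Integrating over $t$ and summing over $i$, we get
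\begin{equation}\label{quantile}
U(0)-U(v)\le\frac CNX(0),\qquad X(0):=\sum_{A\in\VV}\osc_A(u).
\end{equation}
Here $U(z)$ is the same quantile taken over the clusters in $\GG+z$, and we set $U(z)=p\cdot z$ if there are too few of them. Define $X(z)$ by translation. The field $U(z)-p\cdot z$ is finite and stationary, and $\E X(0)\le C\xi^d\langle\sum_A\osc_A(u)\rangle$.

\emph{Step 4: renormalization.} Divide the lattice into blocks of $M\times M$ sites, with $M=\lceil n\rceil$. Call a block regular if all its sites are. For small $\varrho$, regular blocks form a $1$-dependent field whose density is as close to one as we wish. Let $\bar U(Y)$ be the average of $U$ over a block $Y$. For adjacent regular blocks, \eqref{quantile} gives
\[
|\bar U(Y)-\bar U(Y')|\le\frac C{MN}\sum_{z\in Y\cup Y'}X(z).
\]

Consider a square of $L\times L$ blocks. By a Peierls estimate, with probability tending to one as $L\to\infty$, at least half the blocks on every self-avoiding $*$-connected path from top to bottom are regular. By Menger's theorem and planar duality, there are then at least $L/2$ disjoint left-right crossings by regular blocks.

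Choose $T_0$ such that $\bar U(Y)$ is within $T_0$ of the average of $p\cdot z$ over $Y$ with probability at least $0.99$. For large $L$, Markov's inequality shows that, with probability at least $\frac12$, this holds at both ends of at least $L/4$ of the crossings. Summing increments along them and taking expectations gives
\[
\frac L8\big(|p|t_1M(L-1)-2T_0\big)\le\frac{CL^2M}N\,\E X(0).
\]
Letting $L\to\infty$ yields $\E X(0)\ge c|p|\xi N$. Since $\xi N\xi^{-d}=\varrho^{5/2}$, the proposition follows. \qed

\section{Proof of Theorem \ref{thm:main}: the lower bound}\label{sec:lower}

\subsection{Subsolutions and capacities}

By Cauchy--Schwarz, \eqref{sub} implies the Hardy inequality
\begin{equation}\label{hardy}
\int_{\CC_\infty}\|\nabla u\|_a^2\,g^2\le4\mathcal E(g)+2\lambda\int_{\CC_\infty}g^2 .
\end{equation}

\begin{proof}[Proof of \eqref{goal2}]
Let $\lambda>0$ with $\lambda>\overline H_\zeta(p)$. Then $F=\int_0^\infty e^{-\lambda t}P_te_p\,dt$ is positive and finite almost everywhere, and $\log F-p\cdot x$ is stationary. Let $F_k$ be the same integral with $e_p\1_{B(0,k)}$ in place of $e_p$. Testing the resolvent equation with $g^2/(F_k+1/k)$ shows that $u_k=\log(F_k+1/k)$ satisfies \eqref{sub}. By \eqref{hardy}, the energies of the $u_k$ on bounded sets are bounded. Also $u_k\to\log F$ almost everywhere. So the gradients converge weakly, and \eqref{sub} passes to the limit by lower semicontinuity.
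\end{proof}

For a finite set $\Gamma$ of centers, let $\capa_\lambda(\Gamma,\omega)$ be the infimum of $\int_\CC(\dd^\beta|\nabla g|^2+\lambda g^2)$ over test functions equal to $1$ on $B_\Gamma$. It increases with $\omega$, because $\CC$ and $\dd$ do.

\begin{lemma}\label{lem:cap}
Let $C_0\eps\le s\le s_0$ and $\lambda=s^{m+2}$. If $\Gamma$ is a deterministic finite set with at most $C$ points in each unit ball, then
\[
\E\capa_\lambda(\Gamma,\omega\cup\Gamma)\le Cs^{m+1}\#\Gamma .
\]
\end{lemma}

\begin{proof}
Let $S_0$ be the union of the $s$-clusters of $\omega\cup\Gamma$ that meet $\Gamma$. It is covered by the clusters of the points of $\Gamma$, added to $\omega$ one at a time. So the proof of Lemma \ref{lem:moments}(a) gives $\E\sum_{x\in S_0}j(x)^{\beta+1}\le C\#\Gamma/s$.

Call any other cluster \emph{small} if it has fewer than $\delta s^{-2}$ points. Let $S$ be the union of $S_0$ and all small clusters that can be reached from $S_0$ through links and small clusters. Count the sequences of distinct small clusters with \eqref{step}. By Lemma \ref{lem:moments}(b), each intermediate cluster contributes a factor $C\sqrt\delta$, which is at most $\frac12$ for a small constant $\delta$. By (a), the last cluster, weighted by $\sum_xj(x)^{\beta+1}$, contributes a factor $C$. Hence
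\[
\E\sum_{x\in S}j(x)^{\beta+1}\le C\#\Gamma/s .
\]

A link $(x,y)$ leaving $S$ ends in a cluster that is not small. This last step, weighted by $j(y)^{\beta+1}$, contributes the further factor
\[
Cs\,\mathbf E\big[j(0)^{\beta+1};\ \#A\ge\delta s^{-2}\big]\le Cs^2 .
\]
So the expected sum of $(j(x)j(y))^{\beta+1}$ over the links leaving $S$ is at most $Cs\#\Gamma$.

Apply Lemma \ref{lem:ext} to $v=\1_S$, with $g=1$. The function $\hat v$ is a test function equal to $1$ on $B_\Gamma$. It satisfies $\E\int\dd^\beta|\nabla\hat v|^2\le Cs^{m+1}\#\Gamma$ and $\lambda\E\int\hat v^2\le C\lambda\E\#S\le Cs^{m+1}\#\Gamma$.
\end{proof}

\subsection{Paths through bridges}

Take the splitting of Proposition \ref{prop:network}, so that $\varrho\asymp\eps$. Consider the triples with $y\in\omega_1$ and $x,x'\in\omega_0$ such that $x$ and $x'$ are connected in the $\varrho$-graph of $\omega_0\cup\{y\}$ but not in that of $\omega_0$. Let $\Gamma$ be the geodesic from $x$ to $x'$ in the former graph. It passes through $y$. Write $\mathbf M[F]=\langle\sum F(\Gamma)\rangle$, where the sum is over these triples.

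Deleting $y$ and one edge from $\Gamma$ leaves at most three disjoint connections. By the Mecke formula and BK, for $\phi\ge0$,
\begin{equation}\label{Medge}
\mathbf M\Big[\sum_{e\in\Gamma}\phi(s_e)\Big]\le C\varrho^{-2}\int_\varrho^1\phi .
\end{equation}

Next apply the Mecke formula to all the vertices of $\Gamma$. The conditions that $\Gamma$ be the geodesic and that $y$ be pivotal form a decreasing event in the other points. The capacity is increasing in those points. Hence Harris--FKG, Lemma \ref{lem:cap} and \eqref{Medge} give
\begin{equation}\label{Mcap}
\mathbf M[\capa_\lambda(\Gamma,\omega)]\le Cs^{m+1}\,\mathbf M[\#\Gamma]\le Cs^{m+1}\varrho^{-2}\qquad(\lambda=s^{m+2},\ C_0\eps\le s\le s_0).
\end{equation}

Let $u$ have slope $p$. On each bounded component of $\CC$, extend it by the constant $p\cdot b$, where $b$ is the barycenter of the centers of that component. Then Proposition \ref{prop:network} applies to the core averages $u_x$. For an edge $e$, let $|\nabla_eu|$ be the absolute difference of the core averages at its ends.

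For a bridge $(y,A,A')$ and points $x\in A$, $x'\in A'$, we have $|u_x-u_y|\le\sum_{e\in\Gamma}|\nabla_eu|$. Average over the at least $c\varrho^{-4}$ pairs $(x,x')$, and bound the maximum in $\osc_A$ by a sum. This gives
\begin{equation}\label{master}
|p|\le C\varrho^{3/2}\,\mathbf M\Big[\sum_{e\in\Gamma}|\nabla_eu|\Big].
\end{equation}

\begin{lemma}\label{lem:cond}
Every $u$ of slope $p$ satisfies $\mathsf D(u):=\E[\1_{\{0\in\CC_\infty\}}\|\nabla u(0)\|_a^2]\ge c\,\eps^{m+2}|p|^2$.
\end{lemma}

\begin{proof}
Let $\mathsf D_A$ be the integral of $\dd^\beta|\nabla u|^2$ over the points of $\CC$ within distance $2$ of $A$. By bounded overlap, $\langle\sum_A\mathsf D_A\rangle\le C\mathsf D(u)$. The part of $\Gamma$ from $x$ to $y$ lies in $A\cup\{y\}$, so \eqref{res} gives $|u_x-u_y|^2\le CR(\Gamma)\mathsf D_A$. By Proposition \ref{prop:network}, Cauchy--Schwarz and \eqref{Medge},
\[
c\varrho^5|p|^2\le\Big\langle\sum_A\osc_A(u)\Big\rangle^2\le C\,\mathsf D(u)\,\varrho^4\,\mathbf M[R(\Gamma)]\le C\,\mathsf D(u)\,\varrho^{3-m}.\qedhere
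\]
\end{proof}

\subsection{Concluding the proofs of Theorem \ref{thm:main} and Corollary \ref{cor:cond}}

It remains to prove \eqref{goal3}. Let $u$ be a $\lambda$-subsolution of slope $p$.

\emph{Small $\lambda$.} In \eqref{hardy} take a cutoff equal to $1$ on $B(0,L)$ and supported in $B(0,2L)$. Take expectations and let $L\to\infty$. This gives
\begin{equation}\label{density}
\mathsf D(u)\le C\lambda\,\P(0\in\CC_\infty)\le C\lambda\eps .
\end{equation}
By Lemma \ref{lem:cond}, $|p|\le C\lambda^{1/2}\eps^{-(m+1)/2}$. This is \eqref{goal3} for $\lambda\le(C_0\eps)^{m+2}$.

\emph{Large $\lambda$.} Let $B(z,h)\subset\CC_\infty$ with $h\le1$. On $B(z,\frac34h)$ we have $\dd\asymp\dd(z)\ge h$. Using a cutoff supported in this ball in \eqref{hardy}, we obtain
\begin{equation}\label{localgrad}
\fint_{B(z,h/2)}|\nabla u|\le C\big(h^{-1}+\lambda^{1/2}h^{-\beta/2}\big).
\end{equation}
On bounded components the left side vanishes. Since $\beta<6$,
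\begin{equation}\label{phibeta}
\phi_\beta(r):=\int_0^1(r+t^2)^{-\beta/4}\,dt\qquad\text{satisfies}\qquad\int_0^1\phi_\beta(r)\,dr<\infty .
\end{equation}
By \eqref{axis} and \eqref{localgrad}, $|\nabla_eu|\le C(s_e^{-1/2}+\lambda^{1/2}\phi_\beta(s_e))$. Now \eqref{master} and \eqref{Medge} give $|p|\le C(1+\lambda^{1/2})\varrho^{-1/2}$. This is \eqref{goal3} for $\lambda\ge s_0^{m+2}$.

\emph{Intermediate $\lambda$.} Let $\lambda=s^{m+2}$ with $C_0\eps\le s\le s_0$. In \eqref{axis}, use \eqref{localgrad} where $h\le\sqrt s$ and \eqref{avg} elsewhere. The first part of the segment has length at most $2\sqrt s$, and it is empty unless $s_e\le4s$. It contributes at most
\[
C(s/s_e)^{1/2}\1\{s_e\le4s\}+C\lambda^{1/2}\phi_\beta(s_e).
\]
The second part contributes at most
\[
C\max\{s,s_e\}^{-m/2}\DD_e(u)^{1/2}\le Cs^{-m}\DD_e(u)+C\min\{1,(s/s_e)^m\}.
\]
Since $\lambda^{1/2}\le s$, we conclude that
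\[
|\nabla_eu|\le Cs^{-m}\DD_e(u)+C\phi(s_e),\qquad\phi(r)=\min\{(s/r)^{1/2},(s/r)^m\}+s\,\phi_\beta(r).
\]
Here $\int_0^1\phi\le Cs$. By the bounded density of $\Gamma$ and \eqref{hardy},
\[
\sum_{e\in\Gamma}\DD_e(u)\le C\DD_\Gamma(u)\le C\capa_\lambda(\Gamma,\omega).
\]
Inserting \eqref{Medge} and \eqref{Mcap} into \eqref{master} yields
\[
|p|\le C\varrho^{3/2}\big(s^{-m}s^{m+1}\varrho^{-2}+s\varrho^{-2}\big)\le Cs\,\eps^{-1/2}\le C\gamma(\lambda).
\]
This proves \eqref{goal3}, and with it Theorems \ref{thm:main} and \ref{thm:intro}. \qed

\begin{proof}[Proof of Corollary \ref{cor:cond}]
The lower bound is Lemma \ref{lem:cond}. By \eqref{density}, $\sigma_\zeta(p)\le C\eps\,\underline H_\zeta(p)$. By Theorem \ref{thm:main}, this is at most $C\eps^{m+2}|p|^2$ for $0<|p|\le\eps^{1/2}$. Since $\sigma_\zeta$ is homogeneous of degree two, the bound holds for all $p$.
\end{proof}

\begin{thebibliography}{99}\small
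\bibitem{AB} M. Aizenman and D. Barsky, Sharpness of the phase transition in percolation models, \emph{Comm. Math. Phys.} 108 (1987).
\bibitem{AN} M. Aizenman and C. Newman, Tree graph inequalities and critical behavior in percolation models, \emph{J. Stat. Phys.} 36 (1984).
\bibitem{AKS} M. Ajtai, J. Koml\'os and E. Szemer\'edi, Largest random component of a $k$-cube, \emph{Combinatorica} 2 (1982).
\bibitem{AT} S. Armstrong and H. Tran, Stochastic homogenization of viscous Hamilton--Jacobi equations and applications, \emph{Anal. PDE} 7 (2014).
\bibitem{BMM1} R. Bazaes, A. Mielke and C. Mukherjee, Degenerate diffusions on continuum percolation and Hamilton--Jacobi--Bellman equations, arXiv:2606.09691.
\bibitem{BMM2} R. Bazaes, A. Mielke and C. Mukherjee, Hamilton--Jacobi--Bellman equations in random geometries: homogenization on continuum percolation clusters, arXiv:2208.07269, version of June 2026.
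\bibitem{BMO} N. Berger, C. Mukherjee and K. Okamura, Quenched large deviations for simple random walks on percolation clusters including long-range correlations, \emph{Comm. Math. Phys.} 358 (2018).
\bibitem{BBN} A. Blanc-Renaudie, N. Broutin and A. Nachmias, The scaling limit of critical hypercube percolation, preprint (2024).
\bibitem{CD} A. Caicedo and M. Dickson, Critical exponents for marked random connection models, arXiv:2305.07398.
\bibitem{Dav} E. B. Davies, Explicit constants for Gaussian upper bounds on heat kernels, \emph{Amer. J. Math.} 109 (1987).
\bibitem{DL} M. Dickson and Y. Liu, Decay of connection probability in high-dimensional continuum percolation, arXiv:2507.19288.
\bibitem{FS} J. Fox and B. Sudakov, Dependent random choice, \emph{Random Structures Algorithms} 38 (2011).
\bibitem{GK} G. Grimmett and H. Kesten, First-passage percolation, network flows and electrical resistances, \emph{Z. Wahrsch. Verw. Gebiete} 66 (1984).
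\bibitem{GHL} C. Gu, T. Hutchcroft and X. Li, Diffusivity and metric exponents for slightly supercritical percolation in high dimensions, arXiv:2611.30115.
\bibitem{HFS} B. Halperin, S. Feng and P. Sen, Differences between lattice and continuum percolation transport exponents, \emph{Phys. Rev. Lett.} 54 (1985).
\bibitem{Har} T. Hara, Mean-field critical behaviour for correlation length for percolation in high dimensions, \emph{Probab. Theory Related Fields} 86 (1990).
\bibitem{HHLM} M. Heydenreich, R. van der Hofstad, G. Last and K. Matzke, Lace expansion and mean-field behavior for the random connection model, arXiv:1908.11356.
\bibitem{HN} R. van der Hofstad and A. Nachmias, Hypercube percolation, \emph{J. Eur. Math. Soc.} 19 (2017).
\bibitem{Jan} O. Janzer, Rainbow Tur\'an number of even cycles, repeated patterns and blow-ups of cycles, \emph{Israel J. Math.} 253 (2023).
\bibitem{KS} P. Kogut and J. Straley, Distribution-induced non-universality of the percolation conductivity exponents, \emph{J. Phys. C} 12 (1979).
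\bibitem{KRV} E. Kosygina, F. Rezakhanlou and S. R. S. Varadhan, Stochastic homogenization of Hamilton--Jacobi--Bellman equations, \emph{Comm. Pure Appl. Math.} 59 (2006).
\bibitem{KN} G. Kozma and A. Nachmias, The Alexander--Orbach conjecture holds in high dimensions, \emph{Invent. Math.} 178 (2009).
\bibitem{LP} G. Last and M. Penrose, \emph{Lectures on the Poisson Process}, Cambridge University Press, 2018.
\bibitem{MGM} J. Machta, R. Guyer and S. Moore, \emph{Phys. Rev. B} 33 (1986), 4818.
\bibitem{Mou} J.-C. Mourrat, Lyapunov exponents, shape theorems and large deviations for the random walk in random potential, \emph{ALEA} 9 (2012).
\bibitem{Tak} Y. Takeuchi, Quenched invariance principle for a reflecting diffusion in a continuum percolation cluster, arXiv:2204.01288.
\bibitem{OA} Slightly supercritical one-arm for Bernoulli percolation in high dimensions, arXiv:2612.24361.
\end{thebibliography}

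\end{document}
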